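# Minimax State-Wise Regret in Online Markov Decision Processes under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The MDP-Exp3 algorithm of Neu, György, Szepesvári and Antos learns in a finite Markov decision process with known transitions, obliviously chosen rewards and bandit feedback. Its analysis proves more than a regret bound: in every state, no action has a large cumulative advantage over the policies used. We determine how small this *state-wise regret* can be. With $S$ states, $A\ge2$ actions, uniform mixing time $\tau$ and stationary probabilities at least $\beta$, its minimax value in $T$ steps is

$$\sqrt{\frac{A+\tau\min\{\tau,1/\beta\}\min\{\tau,S,A\}}{\beta}\;T}$$

up to factors logarithmic in $A$ and $1/\beta$, whenever $S\ge5$, $\tau\ge2$, $\beta\le1/(48S)$ and $T\ge(A+\tau^3)/\beta$. The lower bound holds for every agent. The upper bound is attained by MDP-Exp3 with two small changes, and it also improves the best published bound on the ordinary regret. Finally, we classify all uniformly mixing kernels: the minimax state-wise regret is $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$, and the first case occurs exactly when the stationary probabilities are bounded away from zero.

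## 1 Introduction

We study an agent that moves in a finite Markov decision process (MDP) with known dynamics while the reward function changes at every step. The reward functions are fixed in advance, and the agent sees only the rewards that it collects. A standard way to learn here is to place an online learner in each state and feed it the action values of the current policy. One proves that every one of these learners has small regret, and then averages over the states to compete with any stationary policy. We call the largest of the local regrets the *state-wise regret*. It is a stronger guarantee than the ordinary regret, since it asks for good decisions in rarely visited states too.

In this paper we find the best possible state-wise regret under uniform mixing. We give bounds that match up to logarithmic factors in all five parameters, in the range stated in the abstract. We then show, for each individual kernel with at least two actions, that a positive lower bound on the stationary probabilities is necessary and sufficient for the rate $\sqrt T$. Our lower bounds concern the state-wise regret, so they limit every analysis that passes through this quantity. They are not lower bounds on the ordinary regret.

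The state-by-state approach was introduced by Even-Dar et al. (2009) for fully observed rewards. Neu et al. (2010) carried it over to bandit feedback with the algorithm later named MDP-Exp3. Their Lemma 11 bounds the state-wise regret, and their $\mathcal O(T^{2/3}(\ln T)^{1/3})$ regret bound is derived from it. Neu et al. (2014) improved the regret to $\sqrt{\tau^3AT/\beta}$, up to logarithmic factors and for large $T$. As far as we know, this remains the best published bound for the setting (see the comparison in Dai et al., 2022). Our analysis replaces $\tau^3A$ in it by $A+\tau^2\min\{\tau,S,A\}$.

Other work controls the ordinary regret without a state-wise guarantee. Zimin and Neu (2013) optimize over occupancy measures in episodic problems, and Rivera Cardoso et al. (2019) do so in mixing MDPs with full information. Luo et al. (2021) keep one learner per state in episodic problems, but add exploration bonuses to the action values.

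Much less is known about lower bounds. Levy et al. (2026) give one for local algorithms in episodic MDPs. For the state-wise regret in the present model, we know only of the $\Omega(\sqrt{AT})$ bound for a single state (Auer et al., 2002). Our main construction hides the best action behind slowly varying noise that is shared by all actions. This idea comes from bandits with switching costs (Cesa-Bianchi et al., 2013; Dekel et al., 2014). Here switching is free, and it is the dynamics that keep the agent from comparing two actions at nearby times. Our classification parallels that of partial monitoring games (Bartók et al., 2014), and its $T^{2/3}$ case rests on the same principle that information must be paid for.

Sections 2 and 3 give the problem and the assumptions. Section 4 presents the algorithm and the results. They are proved in Section 5, except for one estimate that is deferred to the Appendix.

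## 2 Problem definition

An MDP has a finite state space $\mathcal X$ of size $S$, a finite action set $\mathcal A$ of size $A\ge2$, and a transition kernel $P(y|x,a)$. All actions are admissible in all states. A *policy* $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\mathcal A$ to each state. Boldface letters denote random variables.

### 2.1 Online learning in MDPs

Reward functions $r_1,\dots,r_T:\mathcal X\times\mathcal A\to[0,1]$ are fixed before the interaction. The agent knows $P$ and $T$, and the first state $\mathbf x_1$ has a fixed distribution. Write $\mathbf u_t$ for the states, actions and collected rewards of the first $t$ steps.

At step $t$ the agent selects a policy $\boldsymbol\pi_t$, using $\mathbf u_{t-1}$ and possibly private randomness. It draws $\mathbf a_t\sim\boldsymbol\pi_t(\cdot|\mathbf x_t)$, observes $r_t(\mathbf x_t,\mathbf a_t)$, and moves to $\mathbf x_{t+1}\sim P(\cdot|\mathbf x_t,\mathbf a_t)$. The policies may change arbitrarily fast.

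Let $\hat R_T$ be the agent's expected total reward, and $R_T^\pi$ that of following $\pi$ throughout. The *ordinary regret* is $\hat L_T=\sup_\pi R_T^\pi-\hat R_T$.

## 3 Assumptions

Distributions are row vectors, and $P^\pi$ is the matrix with rows $P^\pi(\cdot|x)=\sum_a\pi(a|x)P(\cdot|x,a)$. We use the assumptions of Neu et al. (2010), with their numbering.

**Assumption A1** *Each $P^\pi$ has exactly one stationary distribution $\mu^\pi$.*

**Assumption A2** *For some $\beta>0$, we have $\mu^\pi(x)\ge\beta$ for all $\pi$ and $x$.*

**Assumption A3** *For some $\tau\ge1$, we have $\|(\mu-\mu')P^\pi\|_1\le e^{-1/\tau}\|\mu-\mu'\|_1$ for all policies $\pi$ and distributions $\mu,\mu'$.*

Assumption A3 is in force throughout, and it implies A1. We say explicitly where A2 is used. Note that A2 forces $S\le1/\beta$.

Put $\bar\tau=\tau+1$, so that $\sum_{j\ge0}e^{-j/\tau}\le\bar\tau$, and write $\mathrm{sp}(f)=\max f-\min f$. We use two facts about a row vector $\xi$ whose entries sum to zero. First, $|\xi f|\le\frac12\|\xi\|_1\mathrm{sp}(f)$. Second, the equation $G(I-P^\pi)=\xi$ has exactly one zero-sum solution, namely

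$$\xi Z^\pi:=\sum_{j\ge0}\xi(P^\pi)^j,\qquad\text{and}\qquad\|\xi Z^\pi\|_1\le\bar\tau\|\xi\|_1. \tag{1}$$

## 4 State-wise regret under bandit feedback

We first define the state-wise regret and recall how it controls the ordinary regret. We then give the algorithm and state the results.

### 4.1 Preliminaries

For a policy $\pi$ and a real-valued reward function $r$, define

$$r^\pi(x)=\sum_a\pi(a|x)r(x,a),\qquad\rho^\pi=\mu^\pi r^\pi,\qquad v^\pi=\sum_{j\ge0}\big((P^\pi)^jr^\pi-\rho^\pi\big).$$

By A3, $\mathrm{sp}(v^\pi)\le\bar\tau\,\mathrm{sp}(r^\pi)$. The action values and the advantages are

$$q^\pi(x,a)=r(x,a)-\rho^\pi+P(\cdot|x,a)v^\pi,\qquad d^\pi(x,a)=q^\pi(x,a)-v^\pi(x).$$

The Bellman equation reads $\sum_a\pi(a|x)d^\pi(x,a)=0$. It gives

$$d^\pi(x,a)=r(x,a)-r^\pi(x)+G^\pi_{x,a}r^\pi,\qquad G^\pi_{x,a}:=\big(P(\cdot|x,a)-P^\pi(\cdot|x)\big)Z^\pi. \tag{2}$$

A subscript $t$ indicates that the reward function is $r_t$. The *state-wise regret* of an agent is

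$$D_T=\max_{x,a}\ \mathbb E\sum_{t=1}^Td_t^{\boldsymbol\pi_t}(x,a).$$

Apart from an initial segment of the sum, this is the quantity bounded in Lemma 11 of Neu et al. (2010). For a given kernel and initial distribution, $D_T^*$ denotes the infimum over agents of the supremum of $D_T$ over reward sequences.

### 4.2 A previous result: from state-wise to ordinary regret

For any policies $\pi,\pi'$ and any reward function,

$$\rho^{\pi'}-\rho^\pi=\sum_{x,a}\mu^{\pi'}(x)\pi'(a|x)\,d^\pi(x,a). \tag{3}$$

Also, $R_T^\pi-\sum_t\rho_t^\pi\le2\bar\tau$ for every $\pi$. These are Lemmas 10 and 1 of Neu et al. (2010), who follow Even-Dar et al. (2009). Together they yield

$$\hat L_T\le2\bar\tau+D_T+\mathbb E\sum_{t=1}^T\big(\rho_t^{\boldsymbol\pi_t}-r_t(\mathbf x_t,\mathbf a_t)\big). \tag{4}$$

Identity (3) also explains what $D_T$ measures. Under A2, $d^\pi(x,a)$ is the long-run gain *per visit to $x$* from changing $\pi$ so that it always plays $a$ there.

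### 4.3 The algorithm

Algorithm 1 is the algorithm of Neu et al. (2010) with two changes. Rewards are shifted to $[-1,0]$ before importance weighting, and no uniform exploration is mixed in. Using advantages in place of action values does not alter the policies.

---

**Algorithm 1** MDP-Exp3 with shifted rewards.

Choose an integer $N\ge2$ and $\eta>0$. Let $\boldsymbol\pi_1=\dots=\boldsymbol\pi_{2N}$ be uniform. For $t=1,\dots,T$:

1. Draw $\mathbf a_t\sim\boldsymbol\pi_t(\cdot|\mathbf x_t)$ and observe $r_t(\mathbf x_t,\mathbf a_t)$.
2. If $t>N$:

   (a) Compute $\boldsymbol\nu_t=P(\cdot|\mathbf x_{t-N},\mathbf a_{t-N})P^{\boldsymbol\pi_{t-N+1}}\cdots P^{\boldsymbol\pi_{t-1}}$.

   (b) Let $\hat{\mathbf d}_t$ be the advantage function of $\boldsymbol\pi_t$ for the reward function
   $$\hat{\mathbf r}_t(x,a)=\frac{(r_t(x,a)-1)\,\mathbb I\{\mathbf x_t=x,\mathbf a_t=a\}}{\boldsymbol\nu_t(x)\boldsymbol\pi_t(a|x)}.$$

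   (c) In every state $x$, set $\boldsymbol\pi_{t+N}(a|x)\propto\boldsymbol\pi_{t+N-1}(a|x)\,e^{\eta\hat{\mathbf d}_t(x,a)}$.

---

The policies up to $\boldsymbol\pi_t$ are determined by $\mathbf u_{t-N}$. Hence $\boldsymbol\nu_t$ is the conditional law of $\mathbf x_t$ given $\mathbf u_{t-N}$. Lemma 4 below shows that it is positive for our choices of $N$ and $\eta$. Advantages are linear in the rewards and unaffected by a constant shift, so

$$\mathbb E[\hat{\mathbf d}_t\mid\mathbf u_{t-N}]=d_t^{\boldsymbol\pi_t}. \tag{5}$$

### 4.4 Main results

The letters $c$ and $C$ denote positive absolute constants whose values may change. Define

$$h=\min\{\bar\tau,1/\beta\},\qquad k=\min\{\bar\tau,S,A\},\qquad\Gamma=\frac{A+\tau hk}{\beta}.$$

Since $S\le1/\beta$, we also have $k=\min\{h,S,A\}$.

**Theorem 1.** *Let $S\ge5$, $A\ge2$, $\tau\ge2$ and $0<\beta\le1/(48S)$. There are a kernel satisfying A1–A3 with these parameters and an initial state such that, for all $T\ge(A+\tau)/\beta$,*

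$$D_T^*\ge c\sqrt{\Gamma T}.$$

**Theorem 2.** *Assume A1–A3.*

*(i) With $N=\lceil1+\tau\ln(4/\beta)\rceil$ and $\eta=\min\Big\{\frac{\beta}{16N^2},\sqrt{\frac{\beta\ln A}{(A+Nhk)T}}\Big\}$, Algorithm 1 satisfies*

$$D_T\le C\sqrt{\Gamma T\ln A\,\ln(4/\beta)}+\frac{CN^2\ln A}{\beta}.$$

*(ii) With $N=\lceil1+\tau\ln(4T/\beta)\rceil$ and $\eta=\min\Big\{\frac{\beta}{16N^2},\sqrt{\frac{\beta\ln A}{(A+N^2k)T}}\Big\}$, it satisfies*

$$\hat L_T\le C\sqrt{(A+N^2k)\,T\ln A/\beta}.$$

If $T\ge(A+\tau^3)/\beta$, then $\tau^2/\beta\le\sqrt{\Gamma T}$. So Theorems 1 and 2(i) match up to a factor $C\ln A\,\ln^2(4/\beta)$, which does not depend on $T$.

When $S,A\ge\tau$, the rate is $\sqrt{(A+\tau^3)T/\beta}$. The cube of the mixing time is then unavoidable, but it is added to the number of actions. With two actions and $\beta\le1/\tau$, the rate is $\tau\sqrt{T/\beta}$. The dependence on $\beta$ is present already with five states. Up to logarithms, part (ii) improves the bound of Neu et al. (2014) by a factor of at least $\sqrt\tau$, and by $\tau^{3/2}$ when $A\ge\tau^3$.

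The next theorem shows that the dependence on $\beta$ is not special to the kernel of Theorem 1.

**Theorem 3.** *Fix any kernel satisfying A3 and any initial distribution. Let $\beta_P=\inf_{\pi,x}\mu^\pi(x)$.*

*(a) If $\beta_P>0$, then for all sufficiently large $T$,*

$$\frac{c}{\tau^{5/2}\ln(4/\beta_P)}\ \le\ \frac{D_T^*}{\sqrt{AT/\beta_P}}\ \le\ C\tau\sqrt{\ln A\,\ln(4/\beta_P)}.$$

*(b) If $\beta_P=0$ and every state can be reached from every other, then $D_T^*=\Theta(T^{2/3})$. Moreover, an agent with worst-case ordinary regret $L$ has worst-case state-wise regret $\Omega(T/\sqrt{1+L})$.*

*(c) Otherwise, $D_T^*=\Theta(T)$.*

*The constants in (b) and (c) depend on the kernel.*

Thus no agent has state-wise regret $\mathcal O(\sqrt T)$ on any uniformly mixing kernel that violates A2. In case (b), ordinary regret $\mathcal O(\sqrt T)$ even forces state-wise regret $\Omega(T^{3/4})$.

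Theorems 1 and 2 follow from two propositions.

**Proposition 1.** *For the parameters of Theorem 1 there are a kernel satisfying A1–A3 and an initial state such that, for every $T\ge1$,*

$$D_T^*\ge c\min\Big\{hT,\sqrt{\tau hkT/\beta}\Big\}\qquad\text{and}\qquad D_T^*\ge c\min\Big\{T,\sqrt{AT/\beta}\Big\}.$$

**Proposition 2.** *Assume A1–A3, $N\ge1+\tau\ln(4/\beta)$ and $\eta\le\beta/(16N^2)$. Put $\kappa=(4\eta N^2+e^{-(N-1)/\tau})/\beta$. Then Algorithm 1 satisfies*

$$D_T\le2Nh+\frac{\ln A}{\eta}+\frac{\eta T}{\beta}(4A+100Nhk),\qquad\hat L_T\le D_T+2\bar\tau+N+\kappa T.$$

Since $k\le h$, the square roots attain both minima in Proposition 1 when $T\ge(A+\tau)/\beta$. This gives Theorem 1.

Theorem 2 follows from Proposition 2 by substitution, using $h\le\bar\tau\le N$. In part (ii) the substitution leaves an additive term $CN^2\ln A/\beta$. It is absorbed because $\hat L_T\le T$ and $\min\{T,N^2\ln A/\beta\}\le\sqrt{N^2T\ln A/\beta}$.

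## 5 Analysis

### 5.1 General tools

The first lemma is the classical perturbation formula for stationary distributions (Schweitzer, 1968).

**Lemma 1.** *For all policies $\pi,\pi'$,*

$$\|\mu^{\pi'}-\mu^\pi\|_1\le\bar\tau\sum_x\mu^{\pi'}(x)\|\pi'(\cdot|x)-\pi(\cdot|x)\|_1.$$

*If $\pi'$ plays $a$ in $x$ and agrees with $\pi$ elsewhere, then $\mu^{\pi'}-\mu^\pi=\mu^{\pi'}(x)\,G^\pi_{x,a}$.*

*Proof.* By stationarity, $(\mu^{\pi'}-\mu^\pi)(I-P^\pi)=\mu^{\pi'}(P^{\pi'}-P^\pi)$. Apply (1). □

The upper bound rests on part (b) of the next lemma, which bounds $G^\pi_{x,a}$ from below by a multiple of $\mu^\pi$ with no factor $\tau$.

**Lemma 2.** *For all $\pi$, $x$, $a$ and $y$ the following hold.*

*(a) $\|G^\pi_{x,a}\|_1\le2\bar\tau$, $\ \sum_{a'}\pi(a'|x)G^\pi_{x,a'}=0$, and $\ 1-G^\pi_{x,a}(x)\ge1/(\bar\tau+1)$.*

*(b) Under A2, $\|G^\pi_{x,a}\|_1\le2h$, $\ |G^\pi_{x,a}(y)|\le h$, and*

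$$G^\pi_{x,a}(y)\ge-\frac{\mu^\pi(y)}{\beta},\qquad\sum_{a'}\pi(a'|x)\,|G^\pi_{x,a'}(y)|\le\frac{2\mu^\pi(y)}{\beta}.$$

*Proof.* Write $G=G^\pi_{x,a}$ and $\xi=P(\cdot|x,a)-P^\pi(\cdot|x)$, and let $\pi'$ be as in the second part of Lemma 1.

The first two claims of (a) follow from (1) and (2). For the third, note that $G(I-P^{\pi'})=(1-G(x))\xi$. Hence $G=(1-G(x))G'$ with $G'=\xi Z^{\pi'}$. Evaluating at $x$ gives $(1-G(x))(1+G'(x))=1$, so $|1-G(x)|\ge1/(\bar\tau+1)$. The quantity $1-G(x)$ is continuous on the connected set of policies, and it equals 1 when $\pi(a|x)=1$. It is therefore always positive.

Under A2, Lemma 1 gives $G=(\mu^{\pi'}-\mu^\pi)/\mu^{\pi'}(x)$. Thus $\|G\|_1\le2/\beta$ and $G(y)\ge-\mu^\pi(y)/\beta$. An entry of a zero-sum vector is at most half its norm in absolute value. Finally, the numbers $G^\pi_{x,a'}(y)$ have mean zero under $\pi(\cdot|x)$, so their mean absolute value is twice the mean of their negative parts. □

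For the lower bounds we use the averaging argument of Auer et al. (2002).

**Lemma 3.** *Let $m\ge2$, and let $\mathbf z_1,\dots,\mathbf z_m\ge0$ be random variables with sum 1. If probability measures $\mathbb P_0,\dots,\mathbb P_m$ satisfy $\sum_{i=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le m/16$, then $\mathbb E_i[1-\mathbf z_i]\ge5/16$ for some $i\ge1$.*

*Proof.* By the inequalities of Pinsker and Jensen, $\frac1m\sum_i\mathbb E_i\mathbf z_i\le\frac1m+\sqrt{1/32}\le\frac{11}{16}$. □

Our hard reward sequences are drawn at random before the interaction. This is legitimate: if an agent has $D_T\le D$ for every fixed sequence, then averaging over the sequence gives

$$\mathbb E\sum_{t=1}^Td_t^{\boldsymbol\pi_t}(x,a)\le D\qquad\text{for all }x,a. \tag{6}$$

### 5.2 Proof of Proposition 1

The kernel has a rarely visited decision state whose actions lead to different holding states. A stay in a holding state lasts about $\tau$ steps. The noise will vary so slowly that a whole stay is worth only a constant number of independent observations.

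**The kernel.** Put

$$\epsilon=1/\tau,\qquad b=48\beta,\qquad h'=\min\{\tau,1/b\},\qquad k'=\min\{\lfloor\tau\rfloor,S-3,A\}.$$

Then $\epsilon\le1/2$, $b\le1/S$, $h'\ge h/48$, $k'\ge k/3$ and $2\le k'\le h'$. Fix a surjection $\iota:\mathcal A\to\{1,\dots,k'\}$.

The states are an initial state $o$, a set $\mathcal Y=\{y_1,\dots,y_{k'}\}$ of holding states, and a hub $\mathcal H$ of $S-k'-1\ge2$ states. The hub contains the decision state $x^\circ$. To *draw a hub state* means to move to $x^\circ$ with probability $b$, and otherwise to a uniformly chosen other hub state. Each hub state is drawn with probability at least $b$.

From every state, under every action, the process moves to $o$ with probability $\epsilon$. Otherwise it moves as follows.

- From $o$ it draws a hub state with probability $\epsilon$, and else stays at $o$.
- From $x^\circ$, under action $a$, it moves to $y_{\iota(a)}$ with probability $h'\epsilon$, and else draws a hub state.
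- From any other hub state it moves to each $y_i$ with probability $b\epsilon$, and else draws a hub state.
- From $y_i$ it stays at $y_i$.

The common move to $o$ gives contraction by the factor $1-\epsilon\le e^{-1/\tau}$, so A3 holds.

Whatever the agent does, the sequence of visited groups $o,\mathcal H,\mathcal Y$ is a Markov chain. It moves from $o$ to $\mathcal H$ with probability $(1-\epsilon)\epsilon$, and from either other group to $o$ with probability $\epsilon$. It moves from $\mathcal H$ to $\mathcal Y$ with probability

$$\omega=(1-\epsilon)\big(bh'\epsilon+(1-b)k'b\epsilon\big)\le2bh'\epsilon\le2\epsilon. \tag{7}$$

For every policy, the balance equations give

$$\mu(o)=\frac1{2-\epsilon},\qquad\mu(\mathcal H)=\frac{\mu(o)(1-\epsilon)\epsilon}{\epsilon+\omega}\ge\frac1{12},\qquad\mu(y_i)\ge\mu(\mathcal H)(1-b)(1-\epsilon)b\ge\frac b{48}.$$

Each hub state has mass at least $b/12$. Hence A2 holds.

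If the rewards in $\mathcal Y$ do not depend on the action, the Bellman equation gives $v^\pi(y_i)-v^\pi(y_j)=\tau(r(y_i)-r(y_j))$. Therefore, for every $\pi$,

$$q^\pi(x^\circ,a)-q^\pi(x^\circ,a')=r(x^\circ,a)-r(x^\circ,a')+(1-\epsilon)h'\big(r(y_{\iota(a)})-r(y_{\iota(a')})\big). \tag{8}$$

Fix an agent, and let $D$ be its worst-case state-wise regret.

**The rewards for the first bound.** Let $(\mathbf W_t)$ be a centered stationary Gaussian Markov process with covariance $\sigma^2e^{-|t-s|/\tau}$, where $\sigma=1/16$. Let $0<\Delta\le1/4$. In instance $i\in\{0,\dots,k'\}$, rewards vanish outside $\mathcal Y$, and $r_t(y_j)$ is the number

$$\tfrac12+\mathbf W_t+\Delta\,\mathbb I\{j=i\}$$

clipped to $[0,1]$. Let $\mathbb P_i$ be the joint law of the agent's private randomness, its trajectory, and the *unclipped* values at the visited holding states.

**The information available to the agent.** We apply the chain rule for relative entropy. Only the values observed in $\mathcal Y$ contribute.

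Suppose the agent is in $y_j$, and its previous step in $\mathcal Y$ was $m$ steps earlier, in $y_{j'}$. Given the past, the new value is Gaussian with variance $\sigma^2(1-e^{-2m/\tau})$ in every instance. Its conditional means under $\mathbb P_i$ and $\mathbb P_0$ differ by

$$\Delta\big(\mathbb I\{j=i\}-e^{-m/\tau}\mathbb I\{j'=i\}\big).$$

Sum the conditional divergences over $i\ge1$, and measure them in units of $\Delta^2/(2\sigma^2)=128\Delta^2$. There are three cases.

- If $m=1$, then $j=j'$, and the sum is $(1-e^{-1/\tau})^2/(1-e^{-2/\tau})\le\epsilon$.
- If $m>1$, a new stay in $\mathcal Y$ begins, and the sum is at most $2/(1-e^{-2m/\tau})\le2+\tau/m$.
- For the very first observation, the sum is 1.

In expectation, at most $\omega T$ stays begin by time $T$, and each lasts $\tau$ steps on average. Let $\mathbf m$ be the gap that follows a stay. For $\mathbf m=m$ to occur, the chain must leave $o$ within $m$ steps and then move from $\mathcal H$ to $\mathcal Y$ at one specified step. By (7), this has probability at most $m\epsilon\cdot2\epsilon$. Hence

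$$\mathbb E[\tau/\mathbf m]\le1+\sum_{m\le\tau}\frac\tau m\,2m\epsilon^2\le3.$$

Charge each term $\tau/m$ to the preceding stay. By the strong Markov property, each stay then costs at most $\epsilon\tau+2+3=6$ units in expectation. So

$$\sum_{i=1}^{k'}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le768\,\Delta^2\omega T.$$

This is at most $k'/16$ for $\Delta=\min\big\{\frac14,\frac1{128}\sqrt{k'/(\omega T)}\big\}$.

**The regret in the decision state.** Let $\mathbf z_{t,i}=\sum_{a:\iota(a)=i}\boldsymbol\pi_t(a|x^\circ)$. Lemma 3, applied to the time averages of these variables, gives an $i$ with $\mathbb E_i\sum_t(1-\mathbf z_{t,i})\ge5T/16$.

In instance $i$ we always have $r_t(y_i)\ge r_t(y_j)$ for $j\ne i$. The difference equals $\Delta$ unless $|\mathbf W_t|>1/4$, which has probability at most $1/16$ by Chebyshev's inequality. For an action $a$ with $\iota(a)=i$, (8) gives

$$d_t^{\boldsymbol\pi_t}(x^\circ,a)\ge\frac{h'\Delta}2\big(1-\mathbf z_{t,i}-\mathbb I\{|\mathbf W_t|>1/4\}\big).$$

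By (6) and (7),

$$D\ge\frac{h'\Delta T}8\ge\frac18\min\Big\{\frac{h'T}4,\ \frac1{128}\sqrt{\frac{\tau h'k'T}{2b}}\Big\}.$$

This is the first bound.

**The second bound.** Identify $\mathcal A$ with $\{1,\dots,A\}$. In instance $i\in\{0,\dots,A\}$, rewards vanish outside $x^\circ$, and the $r_t(x^\circ,a)$ are independent Bernoulli variables with means $\frac12-\Delta\,\mathbb I\{a\ne i\}$.

Each use of action $i$ in $x^\circ$ contributes at most $4\Delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$, and $x^\circ$ is visited at most $bT$ times in expectation. So Lemma 3 applies with $\Delta=\min\{\frac14,\frac18\sqrt{A/(bT)}\}$. Since $r_t$ is independent of $\boldsymbol\pi_t$, (6) and (8) give $D\ge5\Delta T/16$. □

### 5.3 Proof of Proposition 2

Put $\zeta=8\eta/\beta$. The hypotheses give $\zeta N^2\le1/2$ and $\kappa\le1/2$.

For a given state $x$, write $\mathbf p_t=\boldsymbol\pi_t(\cdot|x)$ and

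$$\mathbf g_t(a)=\frac{1-r_t(\mathbf x_t,\mathbf a_t)}{\boldsymbol\nu_t(\mathbf x_t)}\left(\frac{\mathbb I\{\mathbf x_t=x,\mathbf a_t=a\}}{\mathbf p_t(a)}+G^{\boldsymbol\pi_t}_{x,a}(\mathbf x_t)\right).$$

By (2) and Lemma 2(a), $\hat{\mathbf d}_t(x,a)=\langle\mathbf p_t,\mathbf g_t\rangle-\mathbf g_t(a)$. Hence the distributions

$$\mathbf p_{t,\theta}(a)\propto\mathbf p_{t+N-1}(a)\,e^{-\theta\eta\mathbf g_t(a)},\qquad0\le\theta\le1,$$

lead from $\mathbf p_{t+N-1}$ to $\mathbf p_{t+N}$. Products and inequalities of vectors are understood entrywise.

We first show that no action probability can grow quickly. Such one-sided stability was used for delayed Exp3 by Cesa-Bianchi et al. (2019), and Lemma 2(b) makes it available in an MDP.

**Lemma 4.** *For $N<t\le T$ we have $\boldsymbol\nu_t\ge(1-\kappa)\mu^{\boldsymbol\pi_t}\ge\mu^{\boldsymbol\pi_t}/2$. In every state, $\mathbf p_{t,\theta}\le e^\zeta\mathbf p_{t+N-1}$ for all $\theta\in[0,1]$.*

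*Proof.* We use induction on $t$. The initialization and the induction hypothesis give $\boldsymbol\pi_{s+1}\le e^\zeta\boldsymbol\pi_s$ for all $s\le t+N-2$. Thus $P^{\boldsymbol\pi_{t-j}}\ge e^{-\zeta j}P^{\boldsymbol\pi_t}$, and

$$\boldsymbol\nu_t\ge e^{-\zeta N^2/2}\,P(\cdot|\mathbf x_{t-N},\mathbf a_{t-N})(P^{\boldsymbol\pi_t})^{N-1}\ge e^{-\zeta N^2/2}\Big(1-\frac{e^{-(N-1)/\tau}}\beta\Big)\mu^{\boldsymbol\pi_t}.$$

The second step uses A3 and A2. The last factor in front of $\mu^{\boldsymbol\pi_t}$, including the exponential, is at least $1-\kappa$.

Lemma 2 now gives $\mathbf g_t\ge-2/\beta$ and $\langle\mathbf p_t,\mathbf g_t\rangle\le2/\beta$. Since $\mathbf p_{t+N-1}\le2\mathbf p_t$, for every $a$ we have

$$\langle\mathbf p_{t+N-1},\mathbf g_t\rangle-\mathbf g_t(a)\le\langle\mathbf p_{t+N-1},\mathbf g_t+2/\beta\rangle\le2\langle\mathbf p_t,\mathbf g_t+2/\beta\rangle\le8/\beta.$$

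By Jensen's inequality, the normalizing constant of $\mathbf p_{t,\theta}$ is at least $\exp(-\theta\eta\langle\mathbf p_{t+N-1},\mathbf g_t\rangle)$. The second claim follows. □

Next we bound the interaction between estimates made at nearby times. Write $\mathrm{Cov}_p(f,g)=\langle p,fg\rangle-\langle p,f\rangle\langle p,g\rangle$.

**Lemma 5.** *If $N<s\le t\le T$, $t-s<N$ and $\theta\in[0,1]$, then*

$$\mathbb E\,\mathrm{Cov}_{\mathbf p_{s,\theta}}(\mathbf g_s,\mathbf g_t)\le\frac{100hk+4A\,\mathbb I\{s=t\}}\beta.$$

*Proof.* Let $\mathbf p=\mathbf p_{s,\theta}$. By Lemma 4 and $e^{\zeta N}\le2$, we have both $\mathbf p\le2\mathbf p_s$ and $\mathbf p\le2\mathbf p_t$. Also $|\mathbf g_t|\le\boldsymbol\alpha_t+\boldsymbol\gamma_t$, where

$$\boldsymbol\alpha_t(a)=\frac{\mathbb I\{\mathbf x_t=x,\mathbf a_t=a\}}{\boldsymbol\nu_t(x)\mathbf p_t(a)},\qquad\boldsymbol\gamma_t(a)=\frac{|G^{\boldsymbol\pi_t}_{x,a}(\mathbf x_t)|}{\boldsymbol\nu_t(\mathbf x_t)}.$$

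Lemmas 2(b) and 4 give the pathwise bounds

$$\langle\mathbf p_t,\boldsymbol\alpha_t\rangle\le2/\beta,\qquad\langle\mathbf p_t,\boldsymbol\gamma_t\rangle\le4/\beta,\qquad\|\boldsymbol\gamma_t\|_\infty\le2h/\beta.$$

Given $\mathbf u_{t-N}$, the mean of $\boldsymbol\alpha_t(a)$ is 1 and the mean of $\boldsymbol\gamma_t(a)$ is at most $2h$. The mean of $\|\boldsymbol\gamma_t\|_\infty$ is

$$\sum_y\max_a|G^{\boldsymbol\pi_t}_{x,a}(y)|\le h\min\{2A,S\}.$$

The same statements hold at time $s$. We bound the covariance by $\langle\mathbf p,|\mathbf g_s|\rangle\langle\mathbf p,|\mathbf g_t|\rangle+\langle\mathbf p,(\boldsymbol\alpha_s+\boldsymbol\gamma_s)(\boldsymbol\alpha_t+\boldsymbol\gamma_t)\rangle$ and treat the terms in turn.

1. We have $\langle\mathbf p,|\mathbf g_s|\rangle\le12/\beta$ and $\mathbb E\langle\mathbf p,|\mathbf g_t|\rangle\le2(1+2h)\le6h$. The product has mean at most $72h/\beta$.
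2. The term $\langle\mathbf p,\boldsymbol\gamma_s\boldsymbol\gamma_t\rangle$ is at most $(8/\beta)\|\boldsymbol\gamma_t\|_\infty$, and also at most $(4h/\beta)\langle\mathbf p_t,\boldsymbol\gamma_t\rangle$. Its mean is at most $8h\min\{2A,S,h\}/\beta\le16hk/\beta$.
3. The term $\langle\mathbf p,\boldsymbol\alpha_s\boldsymbol\gamma_t\rangle$ is at most $(4h/\beta)\langle\mathbf p_s,\boldsymbol\alpha_s\rangle$, which has mean $4h/\beta$. The same holds with $s$ and $t$ exchanged.
4. The term $\langle\mathbf p,\boldsymbol\alpha_s\boldsymbol\alpha_t\rangle$ is at most $2\langle\mathbf p_s,\boldsymbol\alpha_s\boldsymbol\alpha_t\rangle$. If $s<t$, its mean is at most $4/\beta$, because $\mathbb E[\boldsymbol\alpha_t(a)\mid\mathbf u_{t-1},\mathbf x_t]\le2/\beta$. If $s=t$, it is at most $(4/\beta)\sum_a\boldsymbol\alpha_t(a)$, which has mean $4A/\beta$.

Adding these bounds and using $h,k\ge1$ proves the lemma. □

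*Proof of Proposition 2.* Fix $x$ and $a$. For $t\ge N$ let $\boldsymbol\Phi_t=\sum_{a'}\exp(-\eta\sum_{s=N+1}^t\mathbf g_s(a'))$. For $t>N$,

$$\boldsymbol\Phi_{t-1}/\boldsymbol\Phi_t=\langle\mathbf p_{t+N},e^{\eta\mathbf g_t}\rangle\ge e^{\eta\langle\mathbf p_{t+N},\mathbf g_t\rangle}.$$

Multiply these inequalities, use $\boldsymbol\Phi_N=A$, and keep only the term $a'=a$ in $\boldsymbol\Phi_T$. This gives

$$\sum_{t=N+1}^T\big(\langle\mathbf p_{t+N},\mathbf g_t\rangle-\mathbf g_t(a)\big)\le\frac{\ln A}\eta.$$

The derivative of $\langle\mathbf p_{s,\theta},\mathbf g_t\rangle$ in $\theta$ is $-\eta\,\mathrm{Cov}_{\mathbf p_{s,\theta}}(\mathbf g_s,\mathbf g_t)$. Therefore

$$\langle\mathbf p_t-\mathbf p_{t+N},\mathbf g_t\rangle=\eta\sum_{s=\max\{N,t-N\}+1}^t\int_0^1\mathrm{Cov}_{\mathbf p_{s,\theta}}(\mathbf g_s,\mathbf g_t)\,d\theta.$$

By Lemma 5, this has mean at most $\eta(4A+100Nhk)/\beta$. Together with (5), the last two displays bound the contribution of the steps $t>N$. Each of the first $N$ steps contributes at most $1+h\le2h$, by (2) and Lemma 2(b). This proves the bound on $D_T$.

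For $t>N$, Lemma 4 gives

$$\mathbb E[r_t(\mathbf x_t,\mathbf a_t)\mid\mathbf u_{t-N}]=\boldsymbol\nu_tr_t^{\boldsymbol\pi_t}\ge\rho_t^{\boldsymbol\pi_t}-\kappa.$$

The bound on $\hat L_T$ now follows from (4). □

### 5.4 Proof of Theorem 3

**Upper bounds.** Part (a) follows from Theorem 2(i), since $\Gamma\le C\tau^2A/\beta_P$. Part (c) follows from $|d_t^\pi|\le\bar\tau+1$.

In case (b), the transition matrix $Q$ of the uniform policy is irreducible. By A3, there are $n\ge1$ and $\beta_0>0$ such that all entries of $Q^n$ are at least $\beta_0$. Divide time into $m=\lfloor T/B\rfloor$ blocks of length $B=n+\lceil T^{1/3}\rceil$.

In block $j$ the agent holds a policy $\boldsymbol\sigma_j$ and picks a time $\mathbf s$ uniformly among the last $B-n$ steps. It uses the uniform policy at times $\mathbf s-n,\dots,\mathbf s$, and $\boldsymbol\sigma_j$ at all other times. The estimate

$$(x,a)\mapsto\frac{A\,r_{\mathbf s}(x,a)\,\mathbb I\{\mathbf x_{\mathbf s}=x,\mathbf a_{\mathbf s}=a\}}{Q^n(x|\mathbf x_{\mathbf s-n})}$$

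is at most $A/\beta_0$. Given the earlier blocks, it is unbiased for the average reward function of those $B-n$ steps. Let $\tilde{\mathbf d}_j$ be the advantage function of $\boldsymbol\sigma_j$ for this estimate.

In each state, choose $\boldsymbol\sigma_j(\cdot|x)$ by exponential weights with gains $\tilde{\mathbf d}_1(x,\cdot),\dots,\tilde{\mathbf d}_{j-1}(x,\cdot)$. For gains in an interval of length $J$, this method has regret at most $J\sqrt{(m/2)\ln A}$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Its own gain is zero by the Bellman equation, so $\sum_j\tilde{\mathbf d}_j(x,a)=\mathcal O(\sqrt m)$. At most $2n+1$ steps per block are exploratory or not covered by the estimate. Hence $D_T=\mathcal O(B\sqrt m+m+B)=\mathcal O(T^{2/3})$.

**The instances for the lower bounds.** Choose a deterministic policy $\pi^0$ and a state $y$ with $\mu^{\pi^0}(y)=\beta_P$. They exist because a unichain MDP has a deterministic average-optimal policy (Puterman, 1994). In case (c), take $y$ outside the recurrent class of the uniform policy. That class is closed under all actions, so $\mu^\pi(y)=0$ for every $\pi$.

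Let $\mu^0=\mu^{\pi^0}$, and let $\mathcal C$ be its support. Call $(x,a)$ a *deviation* if $x\in\mathcal C\setminus\{y\}$ and $a\ne\pi^0(x)$. Let $\delta_\pi(x)$ be the probability that $\pi$ deviates in $x$.

Identify $\mathcal A$ with $\{1,\dots,A\}$ and let $0<\Delta\le1/4$. In instance $i\in\{0,\dots,A\}$, rewards are independent Bernoulli variables with means $\frac12-\ell(x,a)$, where

$$\ell(x,a)=\tfrac12\,\mathbb I\{(x,a)\text{ is a deviation}\}+\Delta\,\mathbb I\{x=y,\ a\ne i\}.$$

Fix an agent with worst-case state-wise regret $D$. Since $r_t$ is independent of $\boldsymbol\pi_t$, (6) holds with advantages computed from the mean rewards.

**Lemma 6.** *There is a constant $K$, depending only on the kernel, such that $\mathbb E_i\sum_t\max_x\delta_{\boldsymbol\pi_t}(x)\le2KD$ in every instance.*

*Proof.* In instance $i\ge1$, the policy that plays $i$ in $y$ and follows $\pi^0$ elsewhere has zero loss. In instance 0, $\pi^0$ has average loss $\Delta\beta_P$, and every policy incurs at least that much in $y$. In both cases (3) and (6) give $\mathbb E_i\sum_t\mu^{\boldsymbol\pi_t}\delta_{\boldsymbol\pi_t}\le2D$.

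It remains to show that $\max\delta_\pi\le K\mu^\pi\delta_\pi$. If $\beta_P>0$, take $K=1/\beta_P$. Otherwise $y\notin\mathcal C$. The policy that follows $\pi^0$ on $\mathcal C$ and $\pi$ elsewhere has stationary distribution $\mu^0$. Lemma 1 therefore gives $\mu^0(x)\le\mu^\pi(x)+\bar\tau\mu^\pi\delta_\pi$, and so $\mu^0(x)\delta_\pi(x)\le(\bar\tau+1)\mu^\pi\delta_\pi$. Take $K=(\bar\tau+1)/\min_{x\in\mathcal C}\mu^0(x)$. □

**Lemma 7.** *If an agent makes $F$ deviations in expectation, it visits $y$ at most*

$$(\bar\tau+1)\beta_PT+\bar\tau(1+F)$$

*times in expectation. In case (c) the bound can be replaced by $\bar\tau$.*

*Proof.* Suppose $\beta_P=0$. Let $x\notin\mathcal C$ and $x'\in\mathcal C$. Apply A3 to the point masses at $x$ and $x'$, with a policy that plays $a$ in $x$ and $\pi^0(x')$ in $x'$. It gives $P(\mathcal C|x,a)\ge1-e^{-1/\tau}\ge1/\bar\tau$. So each stay outside $\mathcal C$ lasts at most $\bar\tau$ steps in expectation. Such a stay begins at time 1 or just after a deviation. In case (c), $y$ cannot be reached once $\mathcal C$ has been entered.

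Suppose $\beta_P>0$, so that $\mathcal C=\mathcal X$. Among the deterministic policies that agree with $\pi^0$ outside $y$, let $\pi^+$ maximize the stationary probability of $y$, and call this probability $\beta^+$. Lemmas 1 and 2(a) give $\beta^+\le(\bar\tau+1)\beta_P$.

Let $v^+$ and $d^+$ be the values and advantages of $\pi^+$ for the reward $\mathbb I\{x=y\}$. By (2),

$$d^+(x,a)=\mathbb I\{x=y\}-\beta^++P(\cdot|x,a)v^+-v^+(x)=G^{\pi^+}_{x,a}(y)\le\bar\tau.$$

Lemma 1 and the choice of $\pi^+$ give $d^+(y,a)\le0$ for all $a$. Also $d^+(x,\pi^0(x))=0$ for $x\ne y$. Hence $d^+$ is positive only at deviations. Sum the display along the trajectory and take expectations. The terms in $v^+$ telescope, and $\mathrm{sp}(v^+)\le\bar\tau$. □

The agent could try to make a wrong action in $y$ look good by behaving badly in other states. The next lemma limits what it can gain in this way.

**Lemma 8.** *There is a constant $M$, depending only on the kernel, such that in every instance $i\ge1$,*

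$$\Delta\,\mathbb E_i\sum_t\big(1-\boldsymbol\pi_t(i|y)\big)\le MD.$$

*If $\beta_P>0$, one can take $M=C\tau^2\ln(4/\beta_P)$.*

*Proof.* We have $\ell^\pi(y)=\Delta(1-\pi(i|y))$. By (2) and Lemma 2(a),

$$d^\pi(y,i)=\big(1-G^\pi_{y,i}(y)\big)\ell^\pi(y)-\tfrac12G^\pi_{y,i}\delta_\pi\ge\frac{\ell^\pi(y)}{\bar\tau+1}-\frac{\bar\tau}2\max\delta_\pi.$$

By (6) and Lemma 6, $M=(\bar\tau+1)(1+\bar\tau K)$ works. The sharper value for $\beta_P>0$ is proved in Appendix A. □

**Conclusion.** Suppose that $\bar n$ bounds the expected number of visits to $y$ in instance 0, for every $\Delta$. Then $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\Delta^2\bar n$. Taking $\Delta=\min\{\frac14,\frac18\sqrt{A/\bar n}\}$ in Lemmas 3 and 8 gives

$$MD\ge\frac{5T}{16}\min\Big\{\frac14,\ \frac18\sqrt{A/\bar n}\Big\}. \tag{9}$$

By Lemmas 6 and 7 we may take $\bar n=(\bar\tau+1)\beta_PT+\bar\tau(1+2KD)$.

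In case (a), we may assume $D\le\sqrt{AT/\beta_P}$. Then $\bar n\le4\tau\beta_PT$ for large $T$, and (9) gives the stated bound.

In case (b), $\bar n=\mathcal O(1+D)$, so (9) gives $D=\Omega(T^{2/3})$. For the second claim, note that following $\pi^0$ in instance 0 has expected total loss at most $\Delta\bar\tau$, by Lemma 7. Each deviation costs $1/2$. So an agent with worst-case ordinary regret $L$ deviates at most $2L+\bar\tau$ times in expectation, and (9) applies with $\bar n=\mathcal O(1+L)$.

In case (c), (9) applies with $\bar n=\bar\tau$ and gives $D=\Omega(T)$. □

## A Proof of the second part of Lemma 8

Write $\beta=\beta_P>0$ and fix an instance $i\ge1$. Let $\pi^*$ play $i$ in $y$ and follow $\pi^0$ elsewhere. Denote its transition matrix by $P^*$ and its stationary distribution by $\mu^*$. For a policy $\pi$, define

$$\lambda_\pi=\mu^\pi\ell^\pi,\qquad\phi_\pi=\sum_{j\ge0}\big((P^\pi)^j\ell^\pi-\lambda_\pi\big),\qquad\psi_\pi=\phi_\pi-\mu^*\phi_\pi.$$

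Then $v^\pi=-\phi_\pi$. Since $\pi^*$ has zero loss in every state,

$$\ell^\pi=\psi_\pi+\lambda_\pi-P^\pi\psi_\pi,\qquad d^\pi(x,\pi^*(x))=(\psi_\pi+\lambda_\pi-P^*\psi_\pi)(x). \tag{10}$$

We first bound $\psi_\pi$ from below. Note that $\max\ell^\pi\le\min\{1/2,\lambda_\pi/\beta\}$. Let $n=\lceil\tau\ln(1/\beta)\rceil$. The first $n$ terms of $\phi_\pi$ are each at least $-\lambda_\pi$. By A3, the remaining terms sum to at least $-\bar\tau e^{-n/\tau}\max\ell^\pi\ge-\bar\tau\lambda_\pi$. Hence $\phi_\pi\ge-(n+\bar\tau)\lambda_\pi$.

Let $\pi^\circ$ agree with $\pi$ in $y$ and with $\pi^0$ elsewhere. Apply Lemma 1 to the pairs $(\pi^\circ,\pi)$, $(\pi^\circ,\pi^0)$ and $(\pi^*,\pi^0)$. This gives

$$\tfrac12\|\mu^\pi-\mu^*\|_1\le\bar\tau(\mu^\pi\delta_\pi+2\beta)\le2\bar\tau(\lambda_\pi+\beta).$$

Since $\mu^\pi\phi_\pi=0$ and $\mathrm{sp}(\phi_\pi)\le\bar\tau\max\ell^\pi$,

$$|\mu^*\phi_\pi|\le2\bar\tau^2(\lambda_\pi+\beta)\min\{1/2,\lambda_\pi/\beta\}\le3\bar\tau^2\lambda_\pi.$$

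Consequently,

$$\psi_\pi\ge-M_0\lambda_\pi,\qquad M_0=n+\bar\tau+3\bar\tau^2. \tag{11}$$

Now put $\Psi=\mathbb E_i\sum_t\psi_{\boldsymbol\pi_t}$ and $\Lambda=\mathbb E_i\sum_t\lambda_{\boldsymbol\pi_t}\ge0$. By (6) and (10), $\Psi+\Lambda-P^*\Psi\le D$ in every state. Averaging with respect to $\mu^*$ gives $\Lambda\le D$, so $\Psi\ge-M_0D$ by (11).

Iterate the inequality $\Psi\le D+P^*\Psi$ a total of $\lceil\tau\rceil$ times. Using $\mu^*\Psi=0$ and A3,

$$\max\Psi\le\bar\tau D+\tfrac12\mathrm{sp}(\Psi)\le\bar\tau D+\tfrac12(\max\Psi+M_0D).$$

Thus $\max\Psi\le(2\bar\tau+M_0)D$. Finally, (10) and (11) give $\ell^\pi(y)\le\psi_\pi(y)+(M_0+1)\lambda_\pi$. Summing over time,

$$\mathbb E_i\sum_t\ell^{\boldsymbol\pi_t}(y)\le(2\bar\tau+2M_0+1)D\le C\tau^2\ln(4/\beta)\,D.\qquad\square$$
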